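# The Computational Complexity of Maximum Likelihood for Probabilistic JIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic JIVE (ProJIVE) separates the variation shared by several datasets from the variation specific to each. It combines probabilistic PCA and probabilistic CCA, two models whose maximum likelihood estimates come from eigendecompositions. We ask what it costs to maximize the ProJIVE likelihood globally, and find that the cost is quasi-polynomial. Let $N$ bound the input size, the signal-to-noise ratio, and the reciprocal of the permitted error. For fixed numbers of datasets and joint components, we give an algorithm with running time $N^{O(\log^2N)}$ for arbitrary individual ranks. The exponent falls to $O(\log N)$ when every scree plot has a constant relative gap at the chosen rank, and to $O(r)$ when the individual ranks are at most $r$. Under the Exponential Time Hypothesis, all three exponents are optimal up to constant factors, already for two datasets with one joint component. In the same setting, maximization to exponentially small error is NP-hard.

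## 1 Introduction

When several sets of features are measured on one group of subjects, a basic task is to find the variation that they share. Joint and Individual Variation Explained (JIVE) does this while also fitting low-rank structure specific to each dataset (Lock et al., 2013; Feng et al., 2018). Murden et al. (2026) recast JIVE as a Gaussian latent variable model, ProJIVE, and fit it with an EM algorithm. They report that the fit is sensitive to its initial values.

ProJIVE lies between two models that need no initial values. Without joint components, it is probabilistic PCA (pPCA) on each dataset (Tipping and Bishop, 1999). With two datasets and unrestricted individual covariances, it is inter-battery factor analysis, or probabilistic CCA (Browne, 1979; Bach and Jordan, 2005). Both have closed-form maximum likelihood estimates (MLEs). Does their combination also have an efficiently computable MLE, at least when there is only one joint component?

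Earlier work does not answer this question. Yang and Ma (2025) and Song et al. (2026) obtain statistical guarantees for JIVE estimators that do not maximize this likelihood. For probabilistic partial least squares, Hu and Wang (2026) use multiple starts and leave a single-start guarantee open. Fukasaku et al. (2024) solve the likelihood equations of factor analysis by computer algebra. The closest complexity results are those of Tunçel et al. (2023). They show that decomposing a matrix exactly into diagonal and low-rank parts is NP-hard in general, but takes polynomial time at fixed rank. We know of no earlier efficient global algorithm or hardness result for ProJIVE.

We give matching upper and lower bounds. For fixed numbers of datasets and joint components, the difficulty depends on the individual ranks and on the gaps in the scree plots. The exponent of the running time first grows linearly with the individual ranks, and then stops growing at order $\log^2N$.

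Section 2 eliminates the individual parameters, states the two main theorems, and describes the algorithm. Section 3 constructs the hard datasets. Section 4 considers implications and limitations. The Appendix contains the proofs.

## 2 Methods

### 2.1 The ProJIVE likelihood

For subject $i=1,\dots,n$ and dataset $k=1,\dots,K$, the isotropic ProJIVE model is
$$x_{ik}=W_{Jk}z_i+W_{Ik}b_{ik}+\epsilon_{ik}\in\mathbb R^{p_k}.$$
The scores $z_i\sim \mathcal N(0,I_{r_J})$ and $b_{ik}\sim \mathcal N(0,I_{r_{Ik}})$ and the errors $\epsilon_{ik}\sim \mathcal N(0,\sigma_k^2I)$ are independent. We assume $r_J\ge1$ and that each total rank $s_k=r_J+r_{Ik}$ is less than $p_k$. We allow rank-deficient loadings, which does not change the supremum of the likelihood.

Let $p=\sum_kp_k$ and let $W_J$ stack the joint loadings. Let $\Psi$ be block diagonal with blocks $\Psi_k=W_{Ik}W_{Ik}^\top+\sigma_k^2I$. If $S$ is the sample covariance, the log-likelihood is $-\frac n2(L+p\log2\pi)$, where
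$$L=\log\det C+\operatorname{tr}(C^{-1}S),\qquad C=W_JW_J^\top+\Psi .$$
Write $L^*=\inf L$. An **$\varepsilon$-MLE** is a parameter value with $L\le L^*+\varepsilon$.

The matrix $S$ has rational entries and may be singular. Its diagonal blocks are $S_{kk}$, and eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. Let $\hat\sigma_k^2$ be the mean of the smallest $p_k-s_k$ eigenvalues of $S_{kk}$, which we assume is positive. Define the signal-to-noise ratio and the scree gaps by
$$\kappa=\max_k\frac{\lambda_1(S_{kk})}{\hat\sigma_k^2},\qquad \gamma_k=1-\frac{\lambda_{s_k+1}(S_{kk})}{\lambda_{s_k}(S_{kk})}.$$

Let $N\ge8$ be the least integer bounding $p$, $\kappa$, $1/\varepsilon$, and the bit length of each entry of $S$. Running times count bit operations. Norms are Euclidean or operator norms, and all implied constants are absolute.

### 2.2 Eliminating the individual components

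Put $m_k=p_k-r_{Ik}$. For a positive semidefinite $p_k\times p_k$ matrix $M$ of rank greater than $r_{Ik}$, define
$$\phi_k(M)=\sum_{i\le r_{Ik}}\log\lambda_i(M)+m_k\log\Big\{\frac1{m_k}\sum_{i>r_{Ik}}\lambda_i(M)\Big\}.$$
Tipping and Bishop (1999) show that
$$\min_{\Psi_k}\{\log\det\Psi_k+\operatorname{tr}(\Psi_k^{-1}M)\}=p_k+\phi_k(M),\tag{1}$$
and that the rank-$r_{Ik}$ pPCA fit to $M$ attains the minimum.

Let $\mathcal A=\{SB: B\in\mathbb R^{p\times r_J},\ B^\top SB\prec I\}$. For $A\in\mathcal A$ with row blocks $A_k$, set
$$F(A)=-\log\det(I-A^\top S^+A)+\sum_{k=1}^K\phi_k(S_{kk}-A_kA_k^\top),$$
where $S^+$ is the pseudoinverse.

**Proposition 1.** *We have $L^*=p+\min_{\mathcal A}F$. For any $A\in\mathcal A$, taking $W_J=A$ and taking $\Psi_k$ to be the pPCA fit to $S_{kk}-A_kA_k^\top$ gives $L\le p+F(A)$.*

Appendix A gives the proof. The set $\mathcal A$ has dimension at most $nr_J$, however many features there are.

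### 2.3 Connections with previous methods

Our arguments use several established ideas.

(i) *The EM bound.* Proposition 1 combines the variational form of EM (Neal and Hinton, 1998) with the rescaling of scores used in parameter expansion (Liu et al., 1998).

(ii) *Cauchy kernels.* The eigenvalues of a low-rank update are governed by the kernel $1/(\lambda-z)$ (Golub, 1973). Multipole methods exploit its low numerical rank (Greengard and Rokhlin, 1987), which Beckermann and Townsend (2017) quantify. Our lower bound uses geometrically spaced nodes, as in the rational approximation of $|x|$ by Newman (1964).

(iii) *Few quadratic equations.* Systems with a fixed number of quadratic equations are solvable in polynomial time (Barvinok, 1993; Grigoriev and Pasechnik, 2005). Bienstock (2016) applies this to quadratic programming.

(iv) *Grouping clauses.* Listing the satisfying assignments of groups of clauses is a standard step in conditional lower bounds; see Chen et al. (2006) for related reductions.

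Our contribution is to show that the numerical rank in (ii) determines the complexity of the ProJIVE likelihood, from above and from below.

### 2.4 Complexity of maximum likelihood

**Theorem 1.** *Let $\bar\gamma_k=\max(\gamma_k,1/N)$. A deterministic algorithm computes an $\varepsilon$-MLE in time $N^{O(h)}$, where*
$$h=r_J^2\sum_{k=1}^K(1+h_k),\qquad h_k=\min\Big\{r_{Ik},\ r_J+\log N\,\log\frac2{\bar\gamma_k}\Big\}.$$

The Exponential Time Hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables. By Impagliazzo et al. (2001), it implies that for some $c_0>0$, formulas with $\nu$ clauses cannot be decided in time $O(e^{c_0\nu})$.

**Theorem 2.** *Restrict to $K=2$, $r_J=1$, and positive definite $S$.*

1. *With $\varepsilon$ written in binary, computing an $\varepsilon$-MLE is NP-hard, even when $\gamma_1,\gamma_2\ge1/48$.*

*Under ETH, there is also an absolute constant $c>0$ such that no algorithm computes an $\varepsilon$-MLE in any of the following times:*

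2. *$O(N^{cr})$ on inputs with $r_{I1}\le r$ and $r_{I2}=0$, for any sufficiently large fixed $r$;*
3. *$O(N^{c\log(1/\gamma)\log N})$ on inputs with $\gamma_1,\gamma_2\ge\gamma$, for any fixed $0<\gamma\le1/48$;*
4. *$O(N^{c\log^2N})$ on inputs with $r_{I1}\le\log^2N$ and $r_{I2}=0$.*

*The same statements hold for approximating the number $L^*$ to within $\varepsilon$.*

Appendices B and D give the proofs. For two datasets with one joint component, the theorems determine the optimal running times under ETH:

| Assumption on the input | Optimal time |
|---|---|
| Individual ranks at most $r$ | $N^{\Theta(r)}$ |
| Scree gaps at least $\gamma$ | $N^{\Theta(\log(1/\gamma)\log N)}$ |
| None | $N^{\Theta(\log^2N)}$ |

In particular, suppose that $\kappa$ and $1/\varepsilon$ are polynomially bounded. Under ETH, the problem is then neither solvable in polynomial time nor NP-hard, since NP-hardness would give a quasi-polynomial algorithm for 3-SAT.

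### 2.5 A global algorithm for ProJIVE

Write $A=SB$ and $R_k(z)=A_k^\top(S_{kk}-zI)^{-1}A_k$. We will show that $\operatorname{tr}(A_k^\top A_k)$ and the values of $R_k$ at $O(h_k)$ suitable points determine $\phi_k$ to within $N^{-3}$. The algorithm runs through all choices in steps 1 and 2, using grids of size $N^{O(1)}$.

1. For each $k$, choose a set $Z_k$ of $O(h_k)$ complex grid points outside the spectrum of $S_{kk}$.
2. Choose grid values for $B^\top SB$, for each $\operatorname{tr}(A_k^\top A_k)$, and for each $R_k(z)$ with $z\in Z_k$. These are $O(h)$ real quadratic forms in $B$.
3. Find a $B$ that nearly attains these values, if one exists.
4. If $B^\top SB\preceq(1-N^{-7}/2)I$, evaluate $F(SB)$.

It returns the parameters that Proposition 1 associates with the best candidate.

## 3 Hard datasets

### 3.1 Design

Fix a dimension $d$, an individual rank $r=r_{I1}$, and an integer $\ell\ge2$. Put $\alpha_i=(1-1/\ell)^{i-1}$ for $i=1,\dots,r$. Let $\Lambda$ be diagonal with the following entries:

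- $\lambda_i=3+\alpha_i$ for $i=1,\dots,r$, once each;
- the value $3$, once;
- $\beta_0=1$ and $\beta_j=3-\alpha_j$ for $j=1,\dots,r$, each repeated $d$ times.

For a $p_1\times d$ matrix $T$ and a negative power of four $\delta$, set
$$S=\begin{pmatrix}\Lambda&\sqrt\delta\,T&0\\ \sqrt\delta\,T^\top&I_d&0\\0&0&\tau I_{p_2-d}\end{pmatrix}.\tag{2}$$
The first dataset has covariance $\Lambda$, so
$$\gamma_1=\alpha_r/3\ge4^{-(r-1)/\ell}/3.\tag{3}$$
We use two designs for the second dataset:

- **(a)** $r_{I2}=0$, $p_2=d+d\delta^{-6}$, and $\tau=\delta^6/d$.
- **(b)** $r_{I2}=d-1$, $p_2=d+2$, and $\tau=\delta^6$, so that $\gamma_2=1-\tau$.

In both designs, the second dataset forces the optimal joint score to be nearly a unit linear combination $w$ of its first $d$ features. It is indifferent to the choice of $w$, which is left to the first dataset.

### 3.2 Results

By choosing $T$, we can make the likelihood optimize any polynomial of the form
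$$P(w)=w^\top Q_0w+\sum_{i=1}^r(f_i^\top w)^2\,w^\top Q_iw,\tag{4}$$
where the $f_i$ are rational vectors and the $Q_i$ are rational symmetric matrices.

**Proposition 2.** *Let $0<\zeta<1$, and let $H$ bound $d$, $1/\zeta$, $e^{\ell+r/\ell}$, and all $\|f_i\|$ and $\|Q_i\|$. For either design, there are $\delta\in[H^{-O(1)},H^{-1}]$, a rational $T$, and an explicit number $L_0$ such that (2) is positive definite and*
$$\Big|L^*-L_0-\delta^2\min_{\|w\|=1}P(w)\Big|\le\delta^2\zeta/10.$$
*The construction takes time polynomial in $p$, $\log H$, and the bit length of $P$.*

Appendix C gives the proof. The quartic terms come from second-order interactions between the eigenvalues that pPCA retains and those that it treats as noise. Prescribing these terms requires inverting the Cauchy matrix $(1/(\alpha_i+\alpha_j))$. This costs a factor $e^{O(\ell)}$ in accuracy, while the small eigenvalue gap costs $e^{O(r/\ell)}$. Balancing the two allows $r$ of order $\log^2N$.

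## 4 Discussion

ProJIVE does not inherit the tractability of pPCA and probabilistic CCA. The obstruction appears with two datasets and one joint component, the configuration of the main Alzheimer's disease analysis in Murden et al. (2026). Under ETH, no deterministic polynomial-time initialization followed by polynomially many EM iterations can always produce an $\varepsilon$-MLE. On the other hand, when the number of datasets and all ranks are fixed, Theorem 1 gives a polynomial-time global guarantee. It needs no eigenvalue gap, permits $p>n$, and does not assume that the model is correct.

These results have limitations. The constants in the algorithm's exponent are too large for it to replace EM in practice. The lower bounds are worst-case statements: every positive definite $S$ is a possible sample covariance, but our examples need not resemble typical samples from the model. We also treat only isotropic noise.

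Future work could determine whether the dependence on $K$ and $r_J$ in Theorem 1 is optimal. It would also be useful to test direct minimization of $F$ when $p$ is much larger than $n$.

# Appendix

## A Proof of Proposition 1

Suppose that $A_k$ has $r_J$ columns and $M=S_{kk}-A_kA_k^\top\succeq0$. Interlacing gives $\lambda_{i+r_J}(S_{kk})\le\lambda_i(M)\le\lambda_i(S_{kk})$. Hence
$$\lambda_i(M)\ge\lambda_{s_k}(S_{kk})\ge\hat\sigma_k^2\quad(i\le r_{Ik}),\qquad\sum_{i>r_{Ik}}\lambda_i(M)\ge(p_k-s_k)\hat\sigma_k^2.\tag{5}$$
Every $A\in\mathcal A$ satisfies $S-AA^\top\succeq0$. Thus $F$ is continuous on the bounded set $\mathcal A$ and tends to infinity at its relative boundary, so it attains its minimum.

Let $x$ satisfy $\mathbb Exx^\top=S$, and let $z\mid x\sim \mathcal N(B^\top x,\Omega)$ with $\Omega\succ0$. Jensen's inequality gives the EM bound
$$L\le\log\det\Psi+\operatorname{tr}\{\Psi^{-1}\mathbb E(x-W_Jz)(x-W_Jz)^\top\}+\operatorname{tr}\mathbb Ezz^\top-\log\det\Omega-r_J.\tag{6}$$
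Equality holds when $z\mid x$ is the model's conditional law of the joint score.

Given $A=SB\in\mathcal A$, take $W_J=A$ and $\Omega=I-B^\top SB=I-A^\top S^+A$. Then $\mathbb Ezz^\top=I$, and the residual second moment is $S-AA^\top$. Equations (1) and (6) give $L\le p+F(A)$ for the stated parameters.

Conversely, take any parameters and choose $(B,\Omega)$ to give equality in (6). Put $\Gamma=\mathbb Ezz^\top=B^\top SB+\Omega$ and $A=SB\Gamma^{-1/2}$. Then
$$I-A^\top S^+A=\Gamma^{-1/2}\Omega\Gamma^{-1/2}\succ0,$$
so $A\in\mathcal A$. By least squares, the residual second moment is at least $S-AA^\top$. Also, $\operatorname{tr}\Gamma-\log\det\Gamma\ge r_J$. Substituting into (6) and using (1) gives $L\ge p+F(A)$. ∎

## B Proof of Theorem 1

Rescale each dataset by a power of two so that $1/4<\operatorname{tr}S_{kk}\le1$. This only shifts $L$ by a constant. We then have $\|S_{kk}\|\le1$ and $\hat\sigma_k^2\ge1/(4N^2)$. Put $\eta=N^{-12}$.

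### B.1 A few quadratic forms determine the pPCA likelihood

In this subsection we fix one dataset and drop $k$. Thus $S=S_{kk}$, $r=r_{Ik}$, $s=s_k$, and $\lambda_i=\lambda_i(S)$. Call a matrix $A$ with $r_J$ columns *admissible* if $M=S-AA^\top\succeq0$. This implies $\|A\|\le1$. Write $R(z)=A^\top(S-zI)^{-1}A$, and use primes for the quantities belonging to a second admissible matrix $A'$.

**Lemma 1.** *For every admissible $A$, there is a set $Z$ of $O(h_k)$ points in $\{|z|\le2\}$, each at distance at least $\eta^2$ from the spectrum of $S$, with the following property. If $A'$ is admissible and*
$$\|R'(z)-R(z)\|\le\eta^6\quad(z\in Z),\qquad|\operatorname{tr}(A'^\top A'-A^\top A)|\le\eta^6,$$
*then $|\phi(M')-\phi(M)|\le N^{-3}$.*

*Proof.* Put $\mu_i=\lambda_i(M)$, $\Pi=\sum_{i\le r}\log\mu_i$, and $\Sigma=\sum_{i>r}\mu_i$. By (5),
$$|\phi(M')-\phi(M)|\le|\Pi'-\Pi|+4N^3|\Sigma'-\Sigma|.\tag{7}$$
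It therefore suffices to bound both differences by $N^{-7}$.

Call a point *clear* if its distance from the spectra of $S$ and $M$ is at least $\eta^2$. Every real interval longer than $4N\eta^2$ contains a clear point. At a clear $z$, the Woodbury identity gives
$$\|\{I-R(z)\}^{-1}\|=\|I+A^\top(M-zI)^{-1}A\|\le2\eta^{-2}.\tag{8}$$

*Step 1: two points determine one eigenvalue.* Let $n_-$ count negative eigenvalues. For real clear $t$, the two Schur complements of $\left(\begin{smallmatrix}S-tI&A\\A^\top&I\end{smallmatrix}\right)$ give
$$n_-(M-tI)=n_-(S-tI)+n_-(I-R(t)).$$
The same identity holds for $A'$, and also for nullities. If $t\in Z$, then (8) shows that $I-R'(t)$ and $I-R(t)$ have the same inertia. Hence $M'$ and $M$ have equally many eigenvalues on each side of $t$.

Including in $Z$ one clear point from each of $[\mu_i-\eta,\mu_i]$ and $[\mu_i,\mu_i+\eta]$ therefore forces $|\mu_i'-\mu_i|\le\eta$. Do this for all $i\le r$. Then $|\Pi'-\Pi|\le4N^3\eta$, and the trace condition gives $|\Sigma'-\Sigma|\le N\eta+\eta^6$. So $2r$ points suffice.

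The remaining steps construct a different set, whose size matches the second term in $h_k$.

*Step 2: a separating circle.* Put $g=\max(\gamma,\eta)$. Choose a clear point
$$\theta\in[(1-2g/3)\lambda_s,\ (1-g/3)\lambda_s].$$
One exists because this interval has length at least $\eta/(12N^2)$. Both spectra are nonnegative, so every point of the circle $|z|=\theta$ is clear.

Every eigenvalue of $S$ satisfies $|\lambda_i-\theta|\ge\Delta\theta$, where $\Delta=\gamma/3$ if $\gamma\ge1/N$ and $\Delta=\eta^2$ otherwise. In both cases, $\log(2/\Delta)=O(\log(2/\bar\gamma))$.

*Step 3: a few points determine $R$ on the circle.* Cover the spectrum of $S$ by $[2\theta,\infty)$ and by $O(\log(2/\Delta))$ intervals, each on one side of $\theta$, of the form
$$2^{-j-1}\theta\le|\lambda-\theta|\le2^{-j}\theta,\qquad j\ge0.$$
Assign each eigenvalue to one of these sets. On an interval with midpoint $c$, and on $[2\theta,\infty)$, use respectively
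$$\frac1{\lambda-z}=\sum_{l\ge0}\frac{(c-\lambda)^l}{(c-z)^{l+1}},\qquad\frac1{\lambda-z}=\sum_{l\ge0}\frac{z^l}{\lambda^{l+1}}.$$
For $|z|=\theta$, the ratios of these series are at most $1/3$ and $1/2$ in modulus.

Truncating after $J$ terms gives a matrix $D(z)$, continuous in $z$, within $2^{-J}\eta^{-2}$ of $(S-zI)^{-1}$. The matrices $D(z)$ span a complex space of dimension $u=O(J\log(2/\Delta))$. They are functions of $S$, so also $u\le N$.

Choose $z_1,\dots,z_u$ on the circle to maximize the absolute determinant of $D(z_1),\dots,D(z_u)$ in coordinates for this space. By Cramer's rule, as in Auerbach's lemma, every $D(z)$ equals $\sum_jc_jD(z_j)$ with $|c_j|\le1$. For a suitable $J=O(\log N)$, it follows that
$$\Big\|(S-zI)^{-1}-\sum_jc_j(S-z_jI)^{-1}\Big\|\le(N+1)2^{-J}\eta^{-2}\le\eta^5.$$
Include $z_1,\dots,z_u$ in $Z$. Then, on the whole circle,
$$\|R'(z)-R(z)\|\le2\eta^5+N\eta^6\le3\eta^5.\tag{9}$$

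*Step 4: recovering the two sums.* The determinant lemma gives
$$\frac{\det(M'-zI)}{\det(M-zI)}=\det\big[I-\{I-R(z)\}^{-1}\{R'(z)-R(z)\}\big].$$
By (8) and (9), the matrix subtracted from $I$ has norm at most $6\eta^3$ on the circle. The ratio therefore has a single-valued analytic logarithm $\chi$ near the circle, with $|\chi|\le12N\eta^3\le\eta$ on it.

By the argument principle, $M$ and $M'$ have the same number $v$ of eigenvalues above $\theta$. Jensen's formula and integration by parts give, respectively,
$$\Big|\sum_{i\le v}\log\frac{\mu_i'}{\mu_i}\Big|=\Big|\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\chi(\theta e^{\mathrm it})\,dt\Big|\le\eta,$$
$$\Big|\sum_{i>v}(\mu_i'-\mu_i)\Big|=\Big|\frac1{2\pi}\oint\chi(z)\,dz\Big|\le\eta.$$

Since $\theta<\lambda_s$, (5) gives $v\ge r$. It remains to control the indices $r<i\le v$. For $i\le s$, use Step 1, which adds at most $2r_J$ points to $Z$. For $i>s$, both $\mu_i$ and $\mu_i'$ lie in $(\theta,\lambda_{s+1}]$. This interval is empty if $\gamma\ge\eta$, and has length at most $\eta$ otherwise.

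Thus $|\mu_i'-\mu_i|\le\eta$ for $r<i\le v$. All these eigenvalues exceed $\theta\ge1/(12N^2)$. Both differences in (7) are consequently at most $13N^3\eta\le N^{-7}$. ∎

### B.2 Analysis of the algorithm

We use Theorem 1.2 of Grigoriev and Pasechnik (2005), in the following special case. Let $Q$ be a list of $u$ quadratic polynomials in $D$ variables, and let $\pi$ be a quadratic polynomial in $u$ variables, all with integer coefficients. Then one can compute algebraic points meeting every connected component of the real set $\{\pi(Q(X))=0\}$. The time is $(2D)^{O(u)}$ times a polynomial in the input length. These points can be approximated efficiently by rational points (their Remark 1.3).

Restore the index $k$. Approximate eigenvalues give $N$ and $\bar\gamma_k$ to within constant factors, which is all that the algorithm needs. Use grids of mesh $\eta^{11}$ in the disc $|z|\le3$ for step 1, and in $[-2\eta^{-2},2\eta^{-2}]$ for step 2.

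Let $Q(B)$ list the quadratic forms and let $y$ be the vector of chosen values. Step 3 applies the cited theorem to
$$\|Q(B)-y\|^2+t^2=\eta^{16},$$
with $t^2$ as one more quadratic form. It then rounds $B$ so that $Q(B)$ moves by at most $\eta^8$. There are $N^{O(h)}$ choices, and each takes time $N^{O(h)}$.

To prove correctness, let $A^*$ minimize $F$ and put $A^\circ=SB^\circ=(1-N^{-7})^{1/2}A^*$. This shrinkage does not increase the first term of $F$. In each dataset it raises the eigenvalues of $S_{kk}-A_kA_k^\top$ by at most $N^{-7}$ in total. By (5) and (7),
$$F(A^\circ)\le F(A^*)+N^{-2}.$$

Apply Lemma 1 to each $A_k^\circ$, and round the resulting points to the grid. Each resolvent changes by at most $2\eta^7$. Take $y$ to be the grid vector nearest to $Q(B^\circ)$. For this choice, step 3 is feasible and returns a $B$ with $\|Q(B)-Q(B^\circ)\|\le3\eta^8$.

Since $B^{\circ\top}SB^\circ\preceq(1-N^{-7})I$, this $B$ passes step 4. In particular, the blocks of $SB$ are admissible. The first term of $F$ differs from its value at $A^\circ$ by less than $N^{-2}$, and the hypotheses of Lemma 1 hold in every dataset. Hence $F(SB)\le F(A^*)+3N^{-2}$.

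By (5), all fitted noise variances are at least $N^{-O(1)}$. Eigendecompositions with backward error $N^{-O(1)}$ therefore suffice to evaluate each candidate to within $N^{-2}$. They also suffice to output the final parameters with a further loss of at most $N^{-2}$. Proposition 1 now gives $L\le L^*+6N^{-2}\le L^*+\varepsilon$. ∎

## C Proof of Proposition 2

Throughout, $i$ ranges over $1,\dots,r$. The index $j$ ranges over $0,\dots,r$ unless stated otherwise. Note that $r\le H$ and $\alpha_r\ge H^{-2}$. Let $\sigma^2\in[1,3]$ be the mean of the smallest $m_1$ entries of $\Lambda$, and put
$$\omega_i=\frac1{\sigma^2}-\frac1{\lambda_i}\ge\frac{\alpha_r}{12}.$$

### C.1 Expansion of the pPCA likelihood

**Lemma 2.** *Let $a$ vanish at the coordinate where $\Lambda$ equals $3$, and suppose $\|a\|^2\le\alpha_r/4$. Let $y_i$ and $v_j$ be the squared norms of its components in the eigenspaces of $\lambda_i$ and $\beta_j$. With $Y=\sum_iy_i/\lambda_i$ and $U=\sum_jv_j/\sigma^2$,*
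$$\phi_1(\Lambda-aa^\top)-\phi_1(\Lambda)=-Y-U-\frac{Y^2}2-\frac{U^2}{2m_1}-\sum_{i,j}\frac{\omega_iy_iv_j}{\lambda_i-\beta_j}+O\Big(\frac{\|a\|^6}{\alpha_r^3}\Big).\tag{10}$$

*Proof.* Integrate over the circle with diameter $[3+\alpha_r/2,\,5]$. On this circle, $R(z)=a^\top(\Lambda-zI)^{-1}a$ satisfies $|R|\le2\|a\|^2/\alpha_r\le1/2$.

The ratio of the characteristic polynomials of $\Lambda-aa^\top$ and $\Lambda$ is $1-R$. Hence the circle encloses exactly the top $r$ eigenvalues $\mu_i$ of $\Lambda-aa^\top$. For $g(z)=z$ or $g(z)=\log z$,
$$\sum_i\{g(\mu_i)-g(\lambda_i)\}=-\frac1{2\pi\mathrm i}\oint g'\log(1-R)\,dz=\frac1{2\pi\mathrm i}\oint g'\Big(R+\frac{R^2}2\Big)dz+O\Big(\frac{\|a\|^6}{\alpha_r^3}\Big).$$

Split $R=R_++R_-$, where $R_+=\sum_iy_i/(\lambda_i-z)$, and take residues.

- The term $R$ contributes $-\sum_iy_ig'(\lambda_i)$.
- The term $R_+R_-$ contributes $\sum_{i,j}g'(\lambda_i)y_iv_j/(\lambda_i-\beta_j)$.
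- The term $R_-^2/2$ contributes zero.
- By residues outside the circle, $R_+^2/2$ contributes zero for $g=z$ and $-Y^2/2$ for $g=\log z$.

The case $g=\log z$ gives the change in the first sum in $\phi_1$. The trace decreases by $\|a\|^2$, so the case $g=z$ shows that the remaining eigenvalues sum to $\sigma^2(m_1-x)$, where
$$x=U+\frac1{\sigma^2}\sum_{i,j}\frac{y_iv_j}{\lambda_i-\beta_j}+O\Big(\frac{\|a\|^6}{\alpha_r^3}\Big),\qquad0\le x\le\|a\|^2.$$
Finally, $m_1\log(1-x/m_1)=-x-U^2/(2m_1)+O(\|a\|^6/\alpha_r^3)$. Adding the two changes proves (10). ∎

### C.2 Inverting the Cauchy matrix

**Lemma 3.** *Every entry of the inverse of $(1/(\alpha_i+\alpha_j))_{i,j=1}^r$ has modulus at most $2e^{\pi^2\ell}$.*

*Proof.* By the Cauchy inversion formula (Schechter, 1959), the entries are
$$\frac{4\alpha_i\alpha_j}{\alpha_i+\alpha_j}\rho_i\rho_j,\qquad\rho_i=\prod_{l\ne i}\frac{\alpha_i+\alpha_l}{\alpha_i-\alpha_l}.$$
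The leading fraction is at most $2$. Since $1-1/\ell\le e^{-1/\ell}$, the $l$th factor of $\rho_i$ has modulus at most $\coth\{|i-l|/(2\ell)\}$. Thus
$$\log|\rho_i|\le2\sum_{l\ge1}\log\coth\frac l{2\ell}\le2\ell\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2\ell}2.\qquad∎$$

### C.3 Choice of the cross-covariance

Put $V=\sum_if_if_i^\top/\lambda_i$. We seek symmetric matrices $E_0,\dots,E_r$ with
$$\sum_jE_j=-\sigma^2V,\qquad\omega_i\sum_j\frac{E_j}{\lambda_i-\beta_j}=-Q_i-\frac{1+1/m_1}{2\lambda_i}V.\tag{11}$$
Eliminating $E_0$ leaves the Cauchy system
$$\sum_{j=1}^r\frac{(\beta_j-1)E_j}{\alpha_i+\alpha_j}=\sigma^2V-\frac{\lambda_i-1}{\omega_i}\Big(Q_i+\frac{1+1/m_1}{2\lambda_i}V\Big).$$
By Lemma 3, it has a rational solution with $\|E_j\|\le H^{O(1)}$.

Choose an integer $t$ with $2+\max_j\|E_j\|\le t\le H^{O(1)}$. Put $t'=(r+1)t/\sigma^2$ and
$$\tilde Q=\frac{t'}{m_1}V-\frac{t'^2}{2m_1}I-t\sum_{i,j}\frac{\omega_i}{\lambda_i-\beta_j}f_if_i^\top.$$
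None of these quantities depends on $\delta$.

Take $\delta$ to be a power of four of order $H^{-c_1}$, for a sufficiently large absolute constant $c_1$. Then the matrices
$$tI+E_j+\mathbf 1\{j=0\}\,\delta\sigma^2(\tilde Q-Q_0)\tag{12}$$
are all at least $I$. Approximate Cholesky factorization gives rational $d\times d$ matrices $T_j$ such that $T_j^\top T_j$ is within $\delta^2$ of (12).

Form $T$ by stacking the rows $f_i^\top$, one zero row, and $T_0,\dots,T_r$. Since $\|T\|\le H^{O(1)}$ uniformly in $c_1$, we can ensure $\delta\|T\|^2\le\alpha_r/4$. In particular, (2) is positive definite.

For a unit vector $w$, define $\psi(w)=\phi_1(\Lambda-\delta Tww^\top T^\top)$. Apply Lemma 2 to $a=\sqrt\delta\,Tw$. If we omit the rounding and the last term of (12), then
$$y_i=\delta(f_i^\top w)^2,\qquad v_j=\delta(t+w^\top E_jw),\qquad Y=\delta w^\top Vw,\qquad U=\delta t'-Y.$$
The first-order terms of (10) sum to $-\delta t'$. By (11), the contribution of the $E_j$ to the last sum in (10), with its sign, is
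$$\delta^2\sum_i(f_i^\top w)^2\,w^\top Q_iw+\frac{1+1/m_1}2Y^2.$$
The terms in $Y^2$ therefore cancel, and the remaining second-order terms sum to $\delta^2w^\top\tilde Qw$.

Restoring the last term of (12) adds $\delta^2w^\top(\tilde Q-Q_0)w$ to $U$, which replaces $\tilde Q$ by $Q_0$. Its effect on the second-order terms, and the effect of rounding, are at most $\delta^3H^{O(1)}$. Uniformly in $w$, we obtain
$$|\psi(w)-\phi_1(\Lambda)+\delta t'-\delta^2P(w)|\le\delta^3H^{O(1)},\tag{13}$$
where the exponent does not depend on $c_1$.

### C.4 The second dataset

Consider vectors $a_1$ with $\Lambda-a_1a_1^\top\succeq0$, so that $\|a_1\|\le2$. By (5), the top $r$ eigenvalues of this matrix are at least $3$, and the others sum to at least $m_1-1$. Hence $\phi_1$ is $2$-Lipschitz in trace norm on these matrices. As a function of $a_1$, it is therefore $8$-Lipschitz, and any two of its values differ by at most $8$.

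Partition $a\in\mathcal A$ as $(a_1,a_2,a_3)$ according to (2). Put $e=1-\|a_2\|^2-\|a_3\|^2$ and $u=a_1-\sqrt\delta\,Ta_2$. Then
$$0<1-a^\top S^{-1}a=1-\|a_2\|^2-\frac{\|a_3\|^2}\tau-u^\top(\Lambda-\delta TT^\top)^{-1}u\le e.$$
Since $\tau\le1/2$ and $\Lambda\preceq4I$, this implies
$$1-\|a_2\|^2\le2e,\qquad\|u\|^2\le8e.\tag{14}$$

The argument of $\phi_2$ is at most $I$ and has the eigenvalue $1$ at least $d-1\ge r_{I2}$ times. Therefore
$$\phi_2=m_2\log\frac{\varrho+e}{m_2},\qquad\varrho=d-1-r_{I2}+(p_2-d)\tau.$$
Define $J(e)=-\log e+m_2\log\{(\varrho+e)/m_2\}$. We have shown that
$$F(a)\ge J(e)+\phi_1(\Lambda-a_1a_1^\top),\tag{15}$$
with equality when $a_3=0$ and $u=0$.

The function $J$ is minimized at $e^*=\varrho/(m_2-1)$. In both designs, $e^*\le\delta^6$ and $m_2\ge3$. For $x\ge300$,
$$J(xe^*)-J(e^*)=-\log x+m_2\log\Big(1+\frac{x-1}{m_2}\Big)\ge-\log x+3\log\frac{x+2}3>8.$$

If $e\ge300e^*$, then (15) gives $F(a)\ge J(e^*)+\min_w\psi(w)$. Otherwise, put $w=a_2/\|a_2\|$. By (14), $\|a_1-\sqrt\delta\,Tw\|=O(\delta^3)$, and so $F(a)\ge J(e^*)+\psi(w)-O(\delta^3)$.

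Conversely, for any unit $w$, take $a_2=\sqrt{1-e^*}\,w$, $a_3=0$, and $u=0$. This gives $F(a)\le J(e^*)+\psi(w)+O(\delta^3)$. Thus
$$\min_{\mathcal A}F=J(e^*)+\min_{\|w\|=1}\psi(w)+O(\delta^3).$$

Combine this with (13) and Proposition 1, and set
$$L_0=p+J(e^*)+\phi_1(\Lambda)-\delta t'.$$
The total error is at most $\delta^2\zeta/10$ when $c_1$ is large enough. The construction uses only rational linear algebra and approximate Cholesky factorization, so it has the stated running time. ∎

## D Proof of Theorem 2

### D.1 Encoding a formula

**Lemma 4.** *From a 3-SAT formula with at most $Gb$ clauses, one can construct a polynomial (4) with $r=2G+1$, together with a rational $\zeta\in(0,1)$, such that:*

- *$\min_{\|w\|=1}P(w)=0$ if the formula is satisfiable;*
- *$\min_{\|w\|=1}P(w)\ge\zeta$ otherwise.*

*The dimension, the norms of the coefficients, $1/\zeta$, and the construction time are polynomial in $G$ and $8^b$.*

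*Proof.* Split the clauses into $G$ groups of size at most $b$, and put $D=8^b$. For group $g$, list the $\{0,1\}$-assignments $\xi_{g1},\dots,\xi_{gD_g}$ of its variables that satisfy it. We have $D_g\le D$. If some list is empty, output $P(w)=\|w\|^2$ and $\zeta=1/2$.

Otherwise, let $w$ have the following coordinates: $w_0$; one $t_g$ for each group; one $u_{gv}$ for each listed assignment; one $y_j$ for each Boolean variable; and one slack coordinate. Put $\theta=(1+G+GD^2+3Gb)^{-1}$. On the unit sphere, define
$$\begin{aligned}P(w)={}&(w_0^2-\theta)^2+\sum_{g,v}(t_g-vw_0)^2u_{gv}^2+\sum_g\Big(\sum_vu_{gv}-w_0\Big)^2\\&+\sum_g\ \sum_{j\text{ occurring in }g}\Big(\sum_v\xi_{gv}(j)u_{gv}-y_j\Big)^2.\end{aligned}$$
We have
$$(t_g-vw_0)^2=(1+v)t_g^2-v(t_g+w_0)^2+(v^2+v)w_0^2.$$
After replacing the constant $\theta^2$ by $\theta^2\|w\|^2$, the polynomial therefore has the form (4). Its $2G+1$ linear forms are $w_0$, the $t_g$, and the $t_g+w_0$.

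Suppose that $\xi$ satisfies the formula and restricts to $\xi_{gv_g}$ on group $g$. Set $w_0=\sqrt\theta$, $t_g=v_gw_0$, $u_{gv}=w_0\mathbf 1\{v=v_g\}$, and $y_j=\xi(j)w_0$. These coordinates have total squared norm at most one, so the slack coordinate completes a unit vector with $P(w)=0$.

Conversely, put $e=\theta/(25D)$ and $\zeta=e^2$, and suppose that $P(w)\le\zeta$. Then $w_0^2\ge\theta/2$. Since $P$ is even, we may assume $w_0>0$.

Let $v_g$ be an index nearest to $t_g/w_0$. For $v\ne v_g$, we have $|t_g-vw_0|\ge w_0/2$, so $|u_{gv}|\le2e/w_0$. The third term of $P$ then gives $|u_{gv_g}-w_0|\le e+2De/w_0$. The fourth gives
$$|y_j-\xi_{gv_g}(j)w_0|\le6De/w_0<w_0/2.$$
Hence the assignments $\xi_{gv_g}$ agree on shared variables, and together they satisfy the formula. ∎

### D.2 Choice of parameters

Given a formula with $\nu\le Gb$ clauses, apply Lemma 4 and Proposition 2 with
$$\log H=O(b+\ell+G/\ell),\qquad\varepsilon=\delta^2\zeta/10.$$
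An $\varepsilon$-MLE has $L\le L_0+2\varepsilon$ if the formula is satisfiable, and $L\ge L_0+9\varepsilon$ otherwise. Both $L$ and $L_0$ can be evaluated to the needed accuracy in polynomial time. An estimate of $L^*$ to within $\varepsilon$ also separates the two cases.

Since $\kappa\le\max(4,1/\tau)$, the resulting input satisfies $H\le N\le H^{O(1)}$. An algorithm with running time $O(N^E)$ would therefore decide the formula in time $H^{O(1+E)}$. Also, (3) gives $\gamma_1\ge16^{-G/\ell}/3$. In each item below, $\nu$ is large.

*Item 1.* Use design (b) with $b=1$ and $G=\ell=\nu$. The dimension and all bit lengths are polynomial in $\nu$, and both gaps are at least $1/48$. This is a polynomial-time reduction from 3-SAT.

*Item 2.* Use design (a) with $G=\lfloor(r-1)/2\rfloor$ and $b=\ell=\lceil\nu/G\rceil$. Then $\log H=O(\nu/r)$. With $E=cr$, the formula is decided in time $\exp\{O(c+1/r)\nu\}$.

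*Item 3.* Put $g_0=\lfloor\log_{16}(1/(3\gamma))\rfloor\ge1$. Use design (b) with $b=\ell=\lceil\sqrt{\nu/g_0}\rceil$ and $G=g_0b$. Both gaps are at least $\gamma$, and $\log H=O(b)$. Here $E=O(cg_0b)$, so the formula is decided in time $\exp\{O(c\nu)+o(\nu)\}$.

*Item 4.* Use design (a) with $b=\ell=\lceil\nu^{1/3}\rceil$ and $G=b^2$. The inequality $\ell+r_{I1}/\ell\le\log H\le\log N$ gives $r_{I1}\le\log^2N$. Here $\log H=O(b)$ and $E=O(cb^2)$, so the time is again $\exp\{O(c\nu)+o(\nu)\}$.

For a sufficiently small absolute $c$, and sufficiently large $r$ in item 2, each of the last three running times contradicts ETH. ∎
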